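# Refining Hierarchy in Energy Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study energy-efficient power control when the users observe each other according to an arbitrary partial order. Lasaulce, Hayel, El Azouzi and Debbah solved the one-leader game on the multiple access channel, and later work treated two levels and total orders on that channel. We allow any interference matrix and user-dependent efficiency functions $f$, with unconstrained powers and free sensing. We obtain two results: 1. A one-pass recursion decides whether a pure equilibrium exists and gives its unique outcome, in every network if the efficiency functions are regular, and in almost every network otherwise; 2. If each function $x^2f'(x)/f(x)$ is non-increasing up to the Nash SINR, then adding observations or reducing interference preserves existence, raises no power and lowers no utility. Among regular functions, this condition is necessary for the conclusion to hold in all networks. For $f(x)=(1-e^{-x})^M$, the conclusion holds in all networks having a Nash equilibrium if and only if $M\ge6$. On the multiple access channel with spreading factor at least 2, added observations benefit every user for all $M\ge2$, at any load for which the initial equilibrium exists.

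## I. Introduction

In the power control game of Goodman and Mandayam [2], each transmitter maximizes the number of bits delivered per joule. The Nash equilibrium (NE) is inefficient, and the required powers diverge at a finite load. Pricing is one remedy [3]. Another was proposed by Lasaulce, Hayel, El Azouzi and Debbah [1], who let one user of a multiple access channel (MAC) move first. Under sufficient conditions on a common efficiency function, they prove that the Stackelberg equilibrium (SE) exists and is unique [1, Prop. 2], that following is better than leading [1, Prop. 3], and that all users gain with respect to the NE [1, Prop. 4].

The closest subsequent works are [4] and [5]. He, Lasaulce and Hayel [4] analyze the MAC with two levels and several leaders, and with totally ordered users. Le Treust *et al.* [5] develop the two-level model with sensing costs and give sufficient conditions for uniqueness. In both papers, the Pareto improvement is measured against the simultaneous game. Multi-carrier versions are studied in [6], [7]. To our knowledge, these works leave open whether *more* hierarchy is better than *less*. The answer is not obvious: a user who acquires a follower lowers his target, his own leaders then raise theirs, and the effect on a third party is a sum of terms of alternating signs.

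We answer this question for arbitrary interference networks and arbitrary partial orders, in the non-saturated setting of [1] and without sensing costs. Our contributions are the following: 1. We extend [1, Prop. 2] to this setting, with an exact existence criterion under regularity (Prop. 4); 2. We show that the equilibrium is Pareto monotone in the order and in the interference gains, under a condition on the efficiency functions that cannot be weakened (Props. 5 and 7). The proof expands the equilibrium powers as a sum over walks in which all the alternating signs have cancelled; 3. On the MAC, we show that a weaker condition suffices for monotonicity in the order (Prop. 9).

Related ideas have appeared in economics. We take the model of an acyclic and transitive observation network from Hinnosaar's pricing game [8]. The order of moves is known to act monotonically on total effort in sequential contests [9]. Zhou and Chen [10] show that sequential moves raise all actions in linear-quadratic network games with complementarities. The payoffs in these models differ from ours.

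Sec. II describes the model and Sec. III solves the hierarchical game. Sec. IV compares hierarchies, and Sec. V specializes to the MAC. Sec. VI gives an example and Sec. VII concludes.

## II. Signal model and review of the non-cooperative game

### *A. Signal model*

Each user $i\in\mathcal K=\{1,\dots,K\}$ chooses a power $p_i\ge0$. His signal-to-interference-plus-noise ratio (SINR) and utility are

$$\mathrm{SINR}_i(p)=\frac{p_i}{n_i+\sum_jG_{ij}p_j},\qquad u_i(p)=\frac{R_if_i(\mathrm{SINR}_i(p))}{p_i},\tag{1}$$

with $u_i=0$ when $p_i=0$. Here $R_i,n_i>0$, $G_{ij}\ge0$ and $G_{ii}=0$. The MAC with spreading factor $N$ is the case $n_i=\sigma^2/|h_i|^2$, $G_{ij}=|h_j|^2/(N|h_i|^2)$. Successive interference cancellation (SIC), perfect or not, lowers some entries of $G$. As in the non-saturated analysis of [1], we impose no upper bound on the powers.

Each $f_i$ is bounded and continuously differentiable on $(0,\infty)$, with $f_i'>0$, $f_i(0)=0$ and $f_i(x)/x\to0$ as $x\to0$. We assume that $xf_i'(x)-f_i(x)$ is positive on some interval $(0,\beta_i)$ and negative on $(\beta_i,\infty)$, as is the case for sigmoidal functions [11]. Put

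$$g_i(x)=\frac{x^2f_i'(x)}{f_i(x)},\qquad \psi_i(x)=\frac1x-\frac1{g_i(x)}.$$

We call $f_i$ *regular* if $\psi_i$ is strictly decreasing on $(0,\beta_i]$. Since $\psi_i=x^{-1}[1-f_i/(xf_i')]$, this holds whenever $xf_i'/f_i$ is non-increasing there. In particular, it holds whenever $g_i$ is non-increasing there. The two usual models, $(1-e^{-x})^M$ with an integer $M\ge2$ and $e^{-\beta/x}$ [12], are regular.

### *B. Review of the non-cooperative game*

Inequalities between vectors or matrices are entrywise. For $W\subseteq\mathcal K$ and positive targets $(x_j)_{j\in W}$, let $X_W=\mathrm{diag}(x_j)$ and $A_W=X_W^{-1}-G_{WW}$. We say that $x$ is *feasible on $W$* if $X_WG_{WW}$ has spectral radius less than one. We use the following standard facts on M-matrices [13, Ch. 6].

Feasibility is equivalent to the existence of $v\ge0$ with $A_Wv>0$. It is also equivalent to the convergence of

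$$\sum_{m\ge0}(X_WG_{WW})^mX_W,\tag{2}$$

whose sum is then $A_W^{-1}$. Hence feasibility passes to subsets, and lowering $x$ or $G$ preserves feasibility and does not increase $A_W^{-1}$. Finally, if $x$ is feasible on $W$ and $i\notin W$, then

$$x\text{ is feasible on }W\cup\{i\}\iff 1/x_i>G_{iW}A_W^{-1}G_{Wi}.\tag{3}$$

In the simultaneous game, a best response gives user $i$ the SINR $\beta_i$. An NE therefore exists if and only if $(\beta_i)_i$ is feasible on $\mathcal K$. We then call $G$ *NE-feasible*.

### *C. Information assumptions*

The game is common knowledge. A *hierarchy* is a strict partial order $\prec$ on $\mathcal K$, where $i\prec j$ means that $j$ observes $p_i$ before choosing $p_j$. The followers and the leaders of $i$ form the sets

$$U_i=\{j:i\prec j\},\qquad D_i=\{j:j\prec i\}.$$

An *up-set* contains the followers of each of its members, and a *down-set* contains their leaders.

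A pure strategy is a map $\pi_i:\mathbb R_+^{D_i}\to\mathbb R_+$. Given a strategy profile $\pi$, a down-set $D$ and $q\in\mathbb R_+^D$, let $\pi[q]$ be the power vector in which the users of $D$ play $q$ and all others apply their strategies. The *outcome* of $\pi$ is the vector obtained for $D=\emptyset$.

## III. A hierarchical game with partially ordered users

*Definition 1 (Stackelberg equilibrium): A profile $\pi$ is an SE if, for every $i$ and every $q\in\mathbb R_+^{D_i}$, the power $y=\pi_i(q)$ maximizes $u_i(\pi[q,y])$ over $y\ge0$.*

Each user thus acts optimally after every observation, expecting the users he does not observe to apply their strategies. When the users are arranged in levels, this is pure subgame perfection. The game of [1] has one leader and mutually incomparable followers.

The analysis rests on two observations. The first is that followers who maintain their SINRs return a fixed fraction of a user's power to him as interference.

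*Lemma 2:* (LOOP GAIN). *Let $x$ be feasible on $U$, let $i\notin U$, and put $O=\mathcal K\setminus(U\cup\{i\})$. If $\mathrm{SINR}_j(p)=x_j$ for all $j\in U$, then $\mathrm{SINR}_i(p)=p_i/(a+cp_i)$, where*

$$c=G_{iU}A_U^{-1}G_{Ui},\qquad a=n_i+G_{iO}p_O+G_{iU}A_U^{-1}(n_U+G_{UO}p_O)>0.\tag{4}$$

*If $p_i>0$ and $z=\mathrm{SINR}_i(p)$, then $u_i=(R_i/a)f_i(z)(1/z-c)$.*

*Proof:* Substitute $p_U=A_U^{-1}(n_U+G_{UO}p_O+G_{Ui}p_i)$ into (1), and note that $1/p_i=(1/z-c)/a$. ■

The second is that the best SINR depends only on $c$. For $c\ge0$, let

$$\Gamma_i(c)=\arg\max_{z>0}f_i(z)(1/z-c).$$

We call $c$ a *tie* if $\Gamma_i(c)$ has more than one element.

*Lemma 3:* (BEST SINR). *The set $\Gamma_i(c)$ is a non-empty compact subset of $(0,\beta_i]$, and $\Gamma_i(0)=\{\beta_i\}$. Every $x\in\Gamma_i(c)$ satisfies*

$$1/x-c=1/g_i(x)>0.\tag{5}$$

*If $c<c'$, then $\min\Gamma_i(c)>\max\Gamma_i(c')$, so there are at most countably many ties. There is no tie if and only if $f_i$ is regular. In that case the maximizer $\gamma_i(c)$ defines a continuous decreasing bijection from $[0,\infty)$ onto $(0,\beta_i]$.*

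*Proof:* We omit the index. The objective is positive for small $z$, tends to zero at the origin, and has a non-positive limit at infinity. Its maximizers therefore form a non-empty compact set. Stationarity gives (5), that is, $\psi(x)=c$. This forces $x\le\beta$, with equality exactly when $c=0$.

For $x\in\Gamma(c)$ and $x'\in\Gamma(c')$, adding the two optimality inequalities gives $(c'-c)(f(x)-f(x'))\ge0$. Also $x\ne x'$, since $\psi(x)\ne\psi(x')$. Thus $x>x'$, and distinct ties span disjoint intervals.

If $f$ is regular, (5) has only one solution in $(0,\beta]$. Conversely, suppose there is no tie. For $c\in[0,C]$ the maximizer lies in $[\gamma(C),\beta]$, so $\gamma$ is continuous by the maximum theorem. It decreases from $\beta$ to $0$, because $\gamma(c)<1/c$. Its inverse $\psi$ is therefore strictly decreasing on $(0,\beta]$. ■

Now treat each user after all his followers, and set

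$$c_i=G_{iU_i}A_{U_i}^{-1}G_{U_ii},\qquad x_i\in\Gamma_i(c_i),\tag{6}$$

with $c_i=0$ when $U_i$ is empty. This step is defined when $x$ is feasible on $U_i$. We say that the recursion *succeeds* if all its steps are defined and the resulting $x$ is feasible on $\mathcal K$.

*Proposition 4:* (EXISTENCE AND UNIQUENESS OF AN SE). *For any network and any hierarchy, the following hold.*

*(a) If the recursion succeeds, there is an SE with SINRs $x$ and outcome $p=A_{\mathcal K}^{-1}n$.*

*(b) If the recursion meets no tie, an SE exists if and only if it succeeds, and all SEs have the same outcome.*

*(c) The recursion succeeds, however ties are broken, if $G$ is NE-feasible or if $\prec$ is a total order.*

*(d) No tie is met if all the $f_i$ are regular. For arbitrary $f_i$, no tie is met for Lebesgue-almost every $G$. If $f$ is not regular, some two-user game with $f_1=f_2=f$ has two SE outcomes.*

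The proof is in Appendix A. Existence under a total order requires no bound on the load. The sigmoidal shape alone does not ensure regularity. Indeed,

$$x^2\psi'=\frac{ff''}{f'^2}+\frac{2f}{xf'}-2,$$

and a sigmoid proportional to $x^2+x^{20}$ on $[0,1]$ has $ff''/f'^2=11/4$ at the point where $x^{18}=1/10$.

## IV. Comparing two hierarchies

In this section all efficiency functions are regular. We compare two games $(G,n,\prec)$ and $(G',n',\prec')$ with the same rates and efficiency functions. Primes on equilibrium quantities refer to the second game. The following is our main result.

*Proposition 5:* (MORE OBSERVATION AND LESS INTERFERENCE BENEFIT EVERYONE). *Suppose that $G'\le G$, $n'\le n$, and that $\prec'$ contains $\prec$. Assume one of the following conditions:*

*(C1) every $g_i$ is non-increasing on $(0,\beta_i]$;*

*(C2) $G$ is NE-feasible and every $g_i$ is non-increasing on $[\gamma_i(1/\beta_i),\beta_i]$;*

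*(C3) $G$ is NE-feasible and $\prec$ is empty.*

*If the first game has an SE, so does the second, and*

$$p_i'\le p_i,\qquad u_i'\ge u_i\qquad\text{for all }i\in\mathcal K.$$

*Under (C1) or (C2), all these inequalities are strict if $\prec'$ differs from $\prec$ and $G_{ij}>0$ for all $i\ne j$.*

Case (C3) extends the comparisons with the NE in [1, Props. 4 and 6]. Cases (C1) and (C2) compare two non-trivial hierarchies, and also allow SIC to be added to any of them. Under either condition, every hierarchy having an SE is weakly Pareto dominated by each total order that extends it.

The proof uses an expansion over walks $\omega=(v_0,\dots,v_m)$, $m\ge0$, on the set of users. An *observed loop at $i$* is a pair of times $r<s$ with $v_r=v_s=i$ and $v_{r+1},\dots,v_{s-1}\in U_i$. Let $\ell_i(\omega)$ count these loops.

*Lemma 6:* (WALK EXPANSION). *Let $W$ be an up-set on which all steps of (6) are defined. Suppose that $1/x_i=b_i+\lambda_ic_i$ for $i\in W$, with $b_i>0$ and $0\le\lambda_i\le1$. With the convention $0^0=1$, put*

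$$\mathrm{wt}(\omega)=\prod_{r=1}^mG_{v_{r-1}v_r}\ \prod_{r=0}^m\frac1{b_{v_r}}\ \prod_{i\in W}(1-\lambda_i)^{\ell_i(\omega)}.\tag{7}$$

*For $k,l\in W$, the total weight of the walks from $k$ to $l$ within $W$ equals the $(k,l)$ entry of (2), as an element of $[0,\infty]$.*

The proof is in Appendix B. In (7), the hierarchy appears only through discount factors in $[0,1]$.

*Proof of Prop. 5:*

(a) *Comparison of the matrices.* We show by induction on $|W|$ that, for every $\prec'$-up-set $W$, the primed recursion is defined and feasible on $W$, and

$$(A'_W)^{-1}\le A_W^{-1}.\tag{8}$$

Under (C3) this follows directly from (2), since $x_i'\le\beta_i=x_i$. Assume (C1) or (C2).

For $i\in W$, the set $U_i'$ is a smaller $\prec'$-up-set, so $c_i'$ and $x_i'$ are defined. Under (C2), all targets are at most the Nash targets, so (2) and (3) give $c_i,c_i'<1/\beta_i$. In both cases, therefore, $g_i$ is non-increasing between $x_i$ and $x_i'$. Define

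$$\lambda_i=\frac{1/x_i'-1/x_i}{c_i'-c_i}=1+\frac{1/g_i(x_i')-1/g_i(x_i)}{c_i'-c_i},$$

where the second equality is (5). If $c_i'=c_i$, take $\lambda_i=1$. Since $\gamma_i$ is decreasing, $0<\lambda_i\le1$. Moreover, $b_i:=1/x_i-\lambda_ic_i\ge1/x_i-c_i>0$, and

$$1/x_i=b_i+\lambda_ic_i,\qquad 1/x_i'=b_i+\lambda_ic_i'.$$

As $W$ is also a $\prec$-up-set, Lemma 6 applies to both games with the *same* numbers $b_i,\lambda_i$. Every loop observed under $\prec$ is observed under $\prec'$, and $G'\le G$. Hence $\mathrm{wt}'(\omega)\le\mathrm{wt}(\omega)$ for every walk. The unprimed sums are finite by Prop. 4(b), so the primed sums are finite and (8) holds.

Taking $W=\mathcal K$ shows that the second game has an SE and that $p'\le p$.

(b) *Comparison of the utilities.* Fix $i$ and let $U=U_i'$. Applying Lemma 2 with this set to the outcome of the *first* game gives $x_i=p_i/(a+cp_i)$.

In the second game, suppose that $i$ plays $y$ after the equilibrium history. By Appendix A, his SINR is $y/(a'+c'y)$, with $a',c'$ given by the primed version of (4). From (8) and $p'\le p$ we get $a'\le a$ and $c'\le c$. The choice $y=p_i$ thus gives him an SINR of at least $x_i$, and a utility of at least $u_i$. Hence $u_i'\ge u_i$. His optimal power is unique by Lemma 3, so the inequality is strict whenever $p_i'<p_i$.

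(c) *Strictness.* Choose $i\prec'j$ with $i\not\prec j$. Then also $j\not\prec i$. From user $k$, consider the walk $(k,i,j,i)$ if $k\ne i$, and the walk $(i,j,i)$ if $k=i$. It has no observed loop under $\prec$, so its weight is positive. Under $\prec'$ it has an observed loop at $i$, and $\lambda_i>0$, so its weight is strictly smaller. Thus $p_k'<p_k$, and (b) gives $u_k'>u_k$. ■

The restrictions on $g_i$ are exactly what is needed to exclude a Braess-type paradox.

*Proposition 7:* (SHARPNESS). *Let $f$ be regular. If $g$ is not non-increasing on $(0,\beta]$, there is a four-user network, with all $f_i=f$, in which adding one pair to the hierarchy preserves existence but strictly lowers a user's utility. If $g$ is not non-increasing on $[\gamma(1/\beta),\beta]$, the network can be chosen NE-feasible.*

*Proof:* By continuity there are $0<c'<c$ with $g(\gamma(c'))>g(\gamma(c))$. In the second case we can also take $c<1/\beta$. The function $d\mapsto(1/\beta-d)g(\gamma(d))$ is continuous, equals $1$ at $d=0$, and vanishes at $d=1/\beta$. Choose $d\in(0,1/\beta)$ where it equals $c'/c$. Set

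$$G_{12}=c(1/\beta-d),\qquad G_{21}=G_{41}=1,\qquad G_{23}=G_{32}=\sqrt{d/\beta},$$

with all other gains zero. Let $n_1=n_4=1$ and $n_2=n_3=\eta$. The first hierarchy consists of $1\prec2$ and $1\prec3$. The second adds $2\prec'3$.

The $(2,2)$ entry of $A_{\{2,3\}}^{-1}$ is $1/(1/\beta-d)$ in the first game. In the second, $c_2'=d$, and the entry is $1/(1/\gamma(d)-d)=g(\gamma(d))$. Hence $c_1=c$ and $c_1'=c'$. User 4 interferes with nobody, so (3) and (5) show that both recursions succeed. By (3), $G$ is NE-feasible when $c<1/\beta$.

Lemma 2 and (5) give $p_1=a\,g(\gamma(c))$ and $p_1'=a'g(\gamma(c'))$, where $a,a'\to1$ as $\eta\to0$. For small $\eta$ we therefore have $p_1'>p_1$. The utility of user 4, which equals $R_4f(\beta)/[\beta(1+p_1)]$, strictly decreases. ■

*Corollary 8:* (THE USUAL EFFICIENCY FUNCTIONS). *The function $e^{-\beta/x}$ satisfies (C1). For $f(x)=(1-e^{-x})^M$, refining the hierarchy harms no user in any NE-feasible network if and only if $M\ge6$. For every $M\ge2$, it can harm a user in some network.*

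*Proof:* For the first function, $g\equiv\beta$. For the second, $g(x)=Mx^2/(e^x-1)$ increases up to the positive root $x_0$ of $x=2(1-e^{-x})$ and decreases afterwards. So (C1) fails. The condition on $g$ in (C2) holds if and only if $\gamma(1/\beta)\ge x_0$, that is,

$$\psi(x_0)=\frac1{x_0}-\frac1{Mx_0(2-x_0)}\ \ge\ \frac1\beta.$$

The left side increases with $M$. So does $\beta$, which solves $(e^\beta-1)/\beta=M$. It therefore suffices to check $M=5$ and $M=6$.

We have $1.59<x_0<1.6$, so $0.64<x_0(2-x_0)<0.652$. For $M=5$ we get $\psi(x_0)<0.323$ and $\beta<3$, and the inequality fails. For $M=6$ we get $\psi(x_0)>0.364$ and $\beta>2.8$, and it holds. Props. 5 and 7 complete the proof. ■

## V. The multiple access channel

On the MAC the recursion becomes scalar. Put

$$s_i=\frac{x_i}{N+x_i},\qquad s(W)=\sum_{j\in W}s_j,\qquad S=s(\mathcal K),\qquad w_i=1-s(U_i).$$

The SINR equations read $|h_i|^2p_i=s_i\big(N\sigma^2+\sum_j|h_j|^2p_j\big)$. Summing them shows that $x$ is feasible on $W$ exactly when $s(W)<1$, and that

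$$c_i=\frac{1-w_i}{Nw_i},\qquad p_i=\frac{N\sigma^2}{|h_i|^2}\,\frac{s_i}{1-S},\qquad u_i=\frac{R_i|h_i|^2}{\sigma^2}(1-S)H_i(x_i).\tag{9}$$

Here $H_i(x)=f_i(x)(1/x+1/N)$, which is strictly increasing on $(0,\beta_i]$.

With one leader, $N=1$, a common $f$ and $(K-2)\beta<1$, the leader's loop gain is $(K-1)\beta/[1-(K-2)\beta]$. Then (9) gives the powers of [1, Prop. 2]. For a common regular $f$ and any hierarchy having an SE, $i\prec j$ implies $w_i<w_j$ and hence $H(x_i)<H(x_j)$. The targets do not depend on the channels, so $i$ gains by exchanging positions with $j$. This extends [1, Prop. 3].

The condition for monotonicity in the order can also be relaxed. Define

$$E_i(x)=\Big(1+\frac xN\Big)\frac{xf_i'(x)}{f_i(x)}=\Big(\frac1x+\frac1N\Big)g_i(x).$$

*Proposition 9:* (REFINEMENT ON THE MAC). *Assume that every $E_i$ is non-increasing on $(0,\beta_i]$. If a hierarchy has an SE, every strictly larger hierarchy has an SE in which all users have strictly higher utility. The assumption holds for $f(x)=(1-e^{-x})^M$ whenever $M\ge2$ and $N\ge2$.*

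The proof is in Appendix C. It does not require the MAC to be NE-feasible.

## VI. Numerical example

Consider a MAC with $K=N=3$, $R_i=|h_i|=\sigma=1$ and $f(x)=e^{-1/x}$. Here (5) reads $1/x_i=1+c_i$, so all powers are rational. Each row below adds one pair to the preceding hierarchy. The third row is the game of [1].

| Hierarchy | $(p_1,p_2,p_3)$ | $(u_1,u_2,u_3)$, rounded |
|---|---|---|
| empty | $(3,\,3,\,3)$ | $(0.123,\,0.123,\,0.123)$ |
| $1\prec2$ | $(18/7,\,39/14,\,39/14)$ | $(0.128,\,0.132,\,0.132)$ |
| $1\prec2,\ 1\prec3$ | $(2,\,5/2,\,5/2)$ | $(0.132,\,0.147,\,0.147)$ |
| $1\prec2\prec3$ | $(52/27,\,532/243,\,1729/729)$ | $(0.140,\,0.150,\,0.155)$ |

In the last step, user 1 raises his target SINR from $3/4$ to $81/106$. His power nevertheless falls, as Prop. 5 predicts.

## VII. Conclusion

For regular efficiency functions, the energy game can be solved on any interference network under any partial order of observation. Additional observation is then harmless in all networks exactly when $x^2f'/f$ is non-increasing up to the Nash SINR. For packets of at least six symbols, it is harmless in every network that has an NE. Our results do not cover power caps, which destroy the affine reaction of the followers, or sensing costs. They also leave open non-transitive observation, where a user's power may signal what he has seen.

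## Appendix A
## Proof of Proposition 4

For a strategy profile $\pi$, consider the property

$$\mathrm{SINR}_j(\pi[q])=x_j\quad\text{for all }q\in\mathbb R_+^{D_j}.\tag{$*_j$}$$

*A user's problem.* Suppose that $(*_j)$ holds for all $j\in U_i$. Fix $q\in\mathbb R_+^{D_i}$ and $y\ge0$, and put $p=\pi[q,y]$.

For $j\in U_i$, transitivity gives $D_i\cup\{i\}\subseteq D_j$. All users outside $D_j$ therefore apply their strategies in $p$. Thus $p=\pi[p_{D_j}]$ and $\mathrm{SINR}_j(p)=x_j$. In particular $A_{U_i}p_{U_i}\ge n_{U_i}>0$, so $x$ is feasible on $U_i$.

The users outside $U_i\cup\{i\}$ form a down-set, so their powers do not depend on $y$. By Lemma 2, the SINR of $i$ is $y/(a+c_iy)$, with $a>0$ independent of $y$. As $y$ varies over $(0,\infty)$, this SINR covers $(0,1/c_i)$. Hence $y$ is optimal if and only if the SINR belongs to $\Gamma_i(c_i)$.

*Proof of (a).* By the preceding argument, it suffices to construct $\pi$ satisfying all the properties $(*_j)$.

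For $T\subseteq\mathcal K$ and $y\in\mathbb R_+^T$, define a power vector $P(T,y)$ by induction on $|T|$. One may think of $T$ as the set of users who have deviated. Restrictions of $y$ to subsets are implicit.

- For $j\in T$, set $P_j(T,y)=y_j$.
- For $j\notin T$ with $T\not\subseteq D_j$, set $P_j(T,y)=P_j(T\cap D_j,y)$.
- The remaining users are those with $T\subseteq D_j$. Give them the unique powers for which their SINRs equal $x_j$. These powers exist and are positive, since $x$ is feasible on every subset.

In particular,

$$P_j(T,y)=P_j(T\cap D_j,y)\quad\text{for all }j\notin T.\tag{10}$$

For a vector $q$ defined on a down-set, define a subset $T(q)$ of that down-set, treating leaders first, by

$$j\in T(q)\iff q_j\ne P_j(T(q)\cap D_j,q).$$

This definition is compatible with restriction to smaller down-sets. Set $\pi_i(q)=P_i(T(q),q)$ for $q\in\mathbb R_+^{D_i}$.

Fix such a $q$, and put $T=T(q)$ and $p=P(T,q)$. By (10) and the definition of $T$, the vector $p$ agrees with $q$ on $D_i$. Applying (10) successively to the users outside $D_i$, leaders first, shows that $T(p)=T$. Each of these users therefore plays $p_j=\pi_j(p_{D_j})$, so $p=\pi[q]$. Since $T\subseteq D_i$, we have $\mathrm{SINR}_i(p)=x_i$, which is $(*_i)$.

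Finally, the outcome $p$ of $\pi$ satisfies $p=\pi[p_{D_i}]$ for every $i$. Its SINR vector is thus $x$, and $A_{\mathcal K}p=n$.

*Proof of (b).* Let $\pi$ be an SE. Treating followers first, the analysis of a user's problem shows that each step of (6) is defined and, in the absence of ties, that $(*_i)$ holds. The outcome then satisfies $A_{\mathcal K}p=n>0$. This implies feasibility and determines $p$. The converse is (a).

*Proof of (c).* If $G$ is NE-feasible, use $x_i\le\beta_i$. If the order is total, then (3) and (5) extend feasibility from $U_i$ to $U_i\cup\{i\}$ at each step.

*Proof of (d).* The regular case is Lemma 3. In general, run the recursion with the monotone, hence measurable, selection $\max\Gamma_i$. Neither the feasibility on $U_i$ nor the vector $A_{U_i}^{-1}G_{U_ii}$ depends on row $i$ of $G$. Given the other rows, $c_i$ is thus undefined, identically zero, or a non-zero linear function of row $i$. The ties are countable and do not include zero. By Fubini's theorem, the matrices for which a tie is met form a null set.

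If $f$ is not regular, let $c>0$ be a tie. Take $1\prec2$ and $G_{12}=G_{21}=\sqrt{c/\beta}$. Then $c_1=c$, and by (a) and (c) each element of $\Gamma(c)$ gives a different SE outcome. ■

## Appendix B
## Proof of Lemma 6

We use induction on $|W|$. All terms are non-negative, so sums may be rearranged freely, with $0\cdot\infty=0$.

For an up-set $V\subseteq W$, define $\mathrm{wt}_V$ as in (7) with two changes: each visit to $v\notin V$ contributes $x_v$ instead of $1/b_v$, and only observed loops at users of $V$ are discounted. Then $\mathrm{wt}_\emptyset$ sums to (2), and $\mathrm{wt}_W=\mathrm{wt}$. We can pass from $\emptyset$ to $W$ by adding one user at a time, followers first. It therefore suffices to show that the sum is unchanged when we add a user $i\notin V$ with $U_i\subseteq V$.

Walks that avoid $i$ keep their weight. Cut every other walk at its visits to $i$. This gives an initial piece, some number $m\ge0$ of excursions from $i$ to $i$, and a final piece. An observed loop at a user of $V$ stays in $V$, so it lies within a single piece. The weight $\mathrm{wt}_V$ therefore factorizes over the pieces.

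Omit the vertex factors at $i$, and let $\alpha$, $L$ and $\zeta$ be the total weights of the initial pieces, the excursions and the final pieces. The observed loops at $i$ are exactly the excursions whose interior lies in $U_i$. By the induction hypothesis for $U_i\subsetneq W$, their total weight is $G_{iU_i}A_{U_i}^{-1}G_{U_ii}=c_i$. In particular $L\ge c_i$.

The contributions of the walks through $i$, before and after adding $i$ to $V$, are therefore

$$\alpha\zeta\sum_{m\ge0}x_i^{m+1}L^m\qquad\text{and}\qquad\alpha\zeta\sum_{m\ge0}b_i^{-m-1}(L-\lambda_ic_i)^m.$$

If $L=\infty$, both series diverge. Otherwise, $1/x_i-L=b_i-(L-\lambda_ic_i)$. Both series diverge when this number is non-positive, and both equal its reciprocal when it is positive. ■

## Appendix C
## Proof of Proposition 9

*An inequality for chains.* Let $I$ be a finite partially ordered set with numbers $\kappa_k\ge0$. For $J\subseteq I$, put $Z_J=\sum_C\prod_{k\in C}(-\kappa_k)$, where $C$ ranges over the chains of $J$, including the empty chain. Classifying chains by their least element gives

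$$Z_J=1-\sum_{k\in J}\kappa_kZ_{J\cap U_k}.\tag{11}$$

We claim that, for $\varepsilon>0$ and $s_k>0$,

$$\kappa_k\le\frac{s_k}{\varepsilon+s(I\setminus U_k)}\ \text{ for all }k\in I\quad\Longrightarrow\quad Z_I\ge\frac{\varepsilon}{\varepsilon+s(I)}.\tag{12}$$

We argue by induction on $|I|$, in the manner of Shearer [14]. The hypothesis passes to subsets of $I$. We have $\partial Z_I/\partial\kappa_k=-Z_J$, where $J$ consists of the other elements comparable with $k$. By induction this derivative is negative throughout the allowed box, so $Z_I$ is smallest when every $\kappa_k$ equals its bound. At that point, (11) gives $Z_W=1-s(W)/(\varepsilon+s(I))$ for every up-set $W$ of $I$, by induction on $|W|$. Taking $W=I$ proves (12).

*Reaction curves.* The assumption makes $xf_k'/f_k$ decreasing, so $f_k$ is regular. By (9) and Lemma 3, $s_k=r_k(w_k)$ for a strictly increasing function $r_k$ on $(0,1]$. Equation (5) becomes $1-s_k/w_k=1/E_k(x_k)$. Thus $r_k(w)/w$ is non-increasing. Every secant of $r_k$ with an endpoint at $w_k$ therefore has its slope in $[0,s_k/w_k]$.

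*Adding one pair.* If $\prec'$ strictly contains $\prec$, some covering pair of $\prec'$ is absent from $\prec$, and deleting it from $\prec'$ leaves a partial order. We may therefore assume that $\prec'$ adds a single pair $(i,j)$. We first prove by induction on $K$ that the new recursion is defined and that $S'<S$.

Let $I=D_i$. Outside $I\cup\{i\}$ the targets are unchanged. For user $i$, we have $w_i'=w_i-s_j>0$, so $d:=s_i-s_i'>0$. For $k\in I$, the set $U_k'=U_k$ contains $i$ and $j$. The induction hypothesis for the game on $U_k$ gives $w_k'>w_k$. Hence $x_k'$ is defined and exceeds $x_k$.

Let $\kappa_k$ be the secant slope of $r_k$ between $w_k$ and $w_k'$, and put $\delta_k=s_k'-s_k$. Then

$$\delta_k=\kappa_k\Big(d-\sum_{l\in I\cap U_k}\delta_l\Big),\qquad k\in I.$$

By (11), the solution of this triangular system is $\delta_k=d\,\kappa_kZ_{I\cap U_k}$, and so $S-S'=dZ_I$.

Take $\varepsilon=1-S$. We have $\kappa_k\le s_k/w_k$ and $w_k\ge\varepsilon+s(I\setminus U_k)$, so (12) applies. Since also $\varepsilon+s(I)\le w_i'-s_i$, we obtain

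$$\frac{1-S'}{1-S}\ \ge\ 1+\frac d{w_i'-s_i}\ =\ \frac{w_i'-s_i'}{w_i'-s_i}\ >\ 1.\tag{13}$$

This completes the induction and shows that the new game has an SE.

*Utilities.* For $k\ne i$ we have $x_k'\ge x_k$, so (9) and (13) give $u_k'>u_k$. For user $i$, write $s=x/(N+x)$. Then

$$f_i(x)(1/x-c_i')=H_i(x)\,\frac{w_i'-s}{w_i'}.$$

The unique maximizer of this expression is $x_i'\ne x_i$. Hence $H_i(x_i')(w_i'-s_i')>H_i(x_i)(w_i'-s_i)$. Together with (9) and (13), this gives $u_i'>u_i$.

*The function $(1-e^{-x})^M$.* Here

$$E(x)=M\cdot\frac{1+x/N}{1+x/2}\cdot\frac{x+x^2/2}{e^x-1}.$$

The first fraction is non-increasing for $N\ge2$. The reciprocal of the second is $1+\sum_{m\ge3}x^{m-1}/[m!\,(1+x/2)]$, which is increasing. ■
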